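\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}

\newcommand{\E}{\mathrm{E}}
\newcommand{\Eb}{\overline{\mathrm{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vu}{\mathbf{u}}

\title{A Short Convergence Analysis of Stochastic Momentum Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \emph{stochastic unified momentum} (SUM) method contains the stochastic
gradient (SG), stochastic heavy-ball (SHB) and stochastic Nesterov (SNAG)
methods. Yan, Yang, Li, Lin and Yang (2018) proved an $O(1/\sqrt t)$ bound on
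its expected squared gradient norm for smooth non-convex objectives. This paper
gives a simpler proof of their theorem, with the same constants and for all of
its parameter values. We keep the usual auxiliary sequence, but average over
time before estimating its distance from the iterates. The averaged squared
distance then satisfies a single scalar inequality, so the momentum is never
unrolled and no Lyapunov function is constructed. Three elementary inequalities
give one bound that implies both convergence theorems of Yan et al. The bound
itself does not assume bounded gradients, and it shows that the momentum term
in their rate is only $O(1/t)$.
\end{abstract}

\section{Introduction}
Momentum entered optimization through Polyak's heavy-ball method~\cite{polyak}
and Nesterov's accelerated gradient method~\cite{nest83}. Both were designed for
convex problems, and their stochastic versions later became standard for
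training neural networks~\cite{sutskever}. Yan et al.~\cite{yan}, following the
preprint~\cite{yang}, placed SHB, SNAG and SG in one family, SUM, indexed by a
scalar $s\ge0$. Their main theorem bounds the gradient norm of every member of
this family on non-convex problems.

Their proof follows an auxiliary point that moves by plain stochastic gradient
steps. The gradients are evaluated at the true iterate, so the gap between the
two points must be controlled. They do this at each iteration, by expanding the
gap in all past gradients and using a uniform gradient bound. Several later
proofs instead design a Lyapunov function that absorbs the gap. This raises
three questions. (i) Can both devices be avoided? (ii) Can this be done without
losing constants or restricting the parameters? (iii) Where is the gradient
bound needed?

Our answers are as follows.
\begin{itemize}
\item We prove one bound for SUM (Theorem~\ref{thm:main}) from three
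inequalities between time averages. The gap starts at zero, so shifting time by
one step cannot decrease its mean square. This observation replaces both
devices.
\item Theorems 1 and 2 of~\cite{yan} follow by substituting their step sizes
(Theorem~\ref{thm:yan}). Every momentum constant $\beta\in[0,1)$ and every
$s\ge0$ is covered.
\item The gradient bound enters only in this last substitution. For smaller step
sizes it can be dropped (Corollary~\ref{cor:free}).
\end{itemize}

\section{More Related Work}
The model for all of these analyses is the proof for SG by Ghadimi and
Lan~\cite{gl}, which sums the smoothness inequality along the iterates. The
auxiliary sequence was used for deterministic convex problems by Ghadimi,
Feyzmahdavian and Johansson~\cite{gfj}, and was extended to SUM
in~\cite{yang,yan}. We use the same sequence.

Much later work weakens the assumptions or sharpens the bounds of~\cite{yan}.
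Yu, Jin and Yang~\cite{yu} remove the gradient bound for SHB and SNAG, in
separate theorems and for smaller step sizes. Liu, Gao and Yin~\cite{lgy} show
that SHB matches the bound of SG, using a Lyapunov function that involves all
past increments. D\'efossez et al.~\cite{defossez} improve the dependence on
$1-\beta$ for SHB with bounded gradients. Wang and Yurtsever~\cite{wy} use the
auxiliary sequence to analyze a family containing SUM without a gradient bound.

The arguments closest to ours are those based on one-step estimates.
Defazio~\cite{defazio} uses a three-term Lyapunov function for SHB. Liu and
Yuan~\cite{ly} use a two-term one to obtain almost sure rates for SHB and SNAG.
Tao et al.~\cite[Appendix C.1]{tao} give a direct Lyapunov argument for SHB with
$\beta=1/2$. The error-feedback analysis of Stich and Karimireddy~\cite{sk} also
pairs descent at an auxiliary point with a recursion for the gap, and finds that
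the gap affects only a higher-order term. That pairing is therefore not new, and
neither are the elementary inequalities we use. Our contribution is to reduce
the argument to three scalar inequalities that give the theorems of~\cite{yan}
in full.

Below we fix notation, rewrite SUM as two recursions, state the results and
compare the proofs. The appendices contain complete proofs.

\section{Momentum Methods and Their Stochastic Variants}
\subsection{Notations and Setup}
Throughout, $f:\R^d\to\R$ is bounded below by $f_*$ and is $L$-smooth, that is,
$\|\nabla f(\x)-\nabla f(\y)\|\le L\|\x-\y\|$ in the Euclidean norm. Convexity
is not assumed. The only result we quote is the standard
consequence~\cite[Lemma 1.2.3]{nest04}
\begin{equation}\label{eq:smooth}
f(\y)\le f(\x)+\langle\nabla f(\x),\y-\x\rangle+\frac L2\|\y-\x\|^2
\qquad\text{for all }\x,\y\in\R^d .
\end{equation}

The initial point $\x_0$ is fixed. At step $k$ we draw a stochastic gradient
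$\G_k=\G(\x_k;\xi_k)$. Write $\E_k$ for the expectation given
$\xi_0,\dots,\xi_{k-1}$. As in~\cite{yan}, we assume
\[
\E_k\G_k=\nabla f(\x_k),\qquad \E_k\|\G_k-\nabla f(\x_k)\|^2\le\sigma^2 .
\]
If $\vu$ is determined by $\xi_0,\dots,\xi_{k-1}$ and $\lambda$ is a constant,
expanding the square gives
\begin{equation}\label{eq:var}
\E_k\|\vu+\lambda\G_k\|^2\le\|\vu+\lambda\nabla f(\x_k)\|^2+\lambda^2\sigma^2 .
\end{equation}
For a fixed horizon $t\ge0$, we denote the time average of a random sequence by
\[
\Eb X_k=\frac1{t+1}\sum_{k=0}^t\E X_k .
\]

\subsection{Stochastic Momentum Methods}
Given $\alpha>0$, $\beta\in[0,1)$ and $s\ge0$, SUM sets $\y_0^s=\x_0$ and
iterates
\begin{equation}\label{eq:sum}
\text{SUM:}\quad\left\{
\begin{aligned}
\y^s_{k+1}&=\x_k-s\alpha\G_k,\\
\x_{k+1}&=\x_k-\alpha\G_k+\beta(\y^s_{k+1}-\y^s_k).
\end{aligned}\right.
\end{equation}
The choice $s=0$ is SHB and the choice $s=1$ is SNAG. Since $\nabla f$ grows at
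most linearly, each step preserves square integrability of the iterates. Since
$f$ grows at most quadratically, all expectations below are finite.

\section{A Two-Sequence View of Stochastic Momentum Methods}
Define the constants
\[
\eta=\frac{\alpha}{1-\beta},\qquad c=1-(1-\beta)s,\qquad
\rho=\frac{\beta c\eta}{1-\beta}.
\]
The next lemma splits the iterate into a point that takes gradient steps of size
$\eta$ and a gap that is a moving average.

\begin{lemma}\label{lem:split}
Let $\z_k=(\x_k-\beta\y_k^s)/(1-\beta)$ and $\e_k=\x_k-\z_k$. Then $\z_0=\x_0$,
$\e_0=0$, and for all $k\ge0$,
\begin{align}
\z_{k+1}&=\z_k-\eta\G_k,\label{eq:z}\\
\e_{k+1}&=\beta\e_k+(1-\beta)\rho\G_k.\label{eq:e}
\end{align}
\end{lemma}

\noindent{\bf Remark:} Up to notation, these are the recursions
of~\cite[Lemma 1]{yan}. Defining $\z_k$ through the stored variable $\y_k^s$
makes each of them a one-line computation, with no special case at $k=0$. The
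relation $\x_k=(1-\beta)\z_k+\beta\y_k^s$ is the familiar coupling form of
momentum~\cite{ao,defazio}. For $s=1/(1-\beta)$ we have $\rho=0$, so
$\x_k=\z_k$ and SUM is SG with step size $\eta$.

\section{Convergence Analysis of SUM}
\subsection{Main Results}

\begin{thm}[Basic bound]\label{thm:main}
If $\alpha\le\frac{1-\beta}{2L}$, then $A=\Eb\|\nabla f(\x_k)\|^2$ satisfies
\begin{equation}\label{eq:main}
A\le\frac{2(f(\x_0)-f_*)}{\eta(t+1)}+L\eta\sigma^2
+2L^2\rho^2\bigl(A+(1-\beta)\sigma^2\bigr).
\end{equation}
\end{thm}

\noindent{\bf Remark:} The first two terms are the usual bound for SG with step
size $\eta$. The third is the cost of momentum. It contains $A$, which we may
either bound or move to the left. Bounding it gives the two theorems
of~\cite{yan}.

\begin{thm}[Convergence of SUM; Theorems 1 and 2 of~\cite{yan}]\label{thm:yan}
Assume also that $\|\nabla f(\x)\|\le G$ for all $\x$, and let $C>0$.

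\noindent{\rm(a)} If
$\alpha=\min\{\frac{1-\beta}{2L},\frac{C}{\sqrt{t+1}}\}$, then
\begin{align*}
\min_{0\le k\le t}\E\|\nabla f(\x_k)\|^2
&\le\frac{2(f(\x_0)-f_*)(1-\beta)}{t+1}
\max\left\{\frac{2L}{1-\beta},\frac{\sqrt{t+1}}{C}\right\}\\
&\quad+\frac{C}{\sqrt{t+1}}\,
\frac{L\beta^2c^2(G^2+\sigma^2)+L\sigma^2(1-\beta)^2}{(1-\beta)^3}.
\end{align*}
{\rm(b)} If $\alpha=\min\{\frac{1-\beta}{2L(1+c^2)},\frac{C}{\sqrt{t+1}}\}$,
then
\begin{align*}
\min_{0\le k\le t}\E\|\nabla f(\x_k)\|^2
&\le\frac{2(f(\x_0)-f_*)(1-\beta)}{t+1}
\max\left\{\frac{2L(1+c^2)}{1-\beta},\frac{\sqrt{t+1}}{C}\right\}\\
&\quad+\frac{C}{\sqrt{t+1}}\,
\frac{L\beta^2(G^2+\sigma^2)+L\sigma^2(1-\beta)^2}{(1-\beta)^3}.
\end{align*}
\end{thm}

\noindent{\bf Remark:} Theorem~\ref{thm:main} is stronger than these bounds.
With either step size, the last term of~\eqref{eq:main} is at most
\[
\frac{2L^2C^2\beta^2c^2\bigl(G^2+(1-\beta)\sigma^2\bigr)}{(1-\beta)^4(t+1)} .
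\]
Thus $s$ and $G$ affect only terms of order $1/t$.

Moving $A$ to the left instead removes the gradient bound.

\begin{cor}[Unbounded gradients]\label{cor:free}
If $0\le s\le\frac2{1-\beta}$ and $\alpha\le\frac{(1-\beta)^2}{2L}$, then
\[
\Eb\|\nabla f(\x_k)\|^2\le\frac{4(f(\x_0)-f_*)}{\eta(t+1)}+4L\eta\sigma^2 .
\]
\end{cor}

\noindent{\bf Remark:} This range of $s$ includes SHB, SNAG and SG. For SHB it
recovers~\cite[Theorem 1]{lgy} up to absolute constants.

\subsection{More Discussion}
Compared with the proof for SG, the proof of Theorem~\ref{thm:main} has two
additional inequalities. One is the convexity of $\|\cdot\|^2$ at two points,
and the other is the nonnegativity of a square. The earlier proofs contain the
following further steps.
\begin{itemize}
\item In~\cite{yan}, Lemma 4 solves the momentum recursion, normalizes the
geometric weights and applies Jensen's inequality to the whole history. This
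bounds the gap at every iteration, although only its average is used. The two
theorems then rely on two different descent lemmas (Lemmas 3 and 5). Here
inequality~\eqref{eq:gap} replaces Lemma 4, and one bound serves both theorems.
\item In~\cite{lgy}, separate lemmas control the variance and the bias of the
momentum, and an infinite sequence of Lyapunov coefficients is constructed. Here
the same reduction of the variance by a factor of order $1-\beta$ is already
contained in~\eqref{eq:gap}.
\item The one-step proofs~\cite{defazio,ly,tao} choose a Lyapunov function and
verify that it absorbs the gap terms. In~\cite{ly}, which allows more general
noise, this takes four estimates and two free parameters. Our argument can be
recast in Lyapunov form, but averaging first makes that step unnecessary: the
gap becomes one number, which is eliminated by substitution. Those proofs also
concern only $s=0$ or $s=1$, and do not state the bounds of
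Theorem~\ref{thm:yan}.
\end{itemize}

\section{Conclusion}
Both convergence theorems for SUM follow from three inequalities between time
averages. The same inequalities show that momentum contributes a lower-order
term to the bound, and that bounded gradients are unnecessary for small step
sizes. The stability analysis in~\cite{yan} is independent of these theorems and
has not been revisited here.

\appendix

\section{Proof of Lemma~\ref{lem:split}}
\begin{proof}
The initial values follow from $\y_0^s=\x_0$. The second line of~\eqref{eq:sum}
reads
\[
\x_{k+1}-\beta\y^s_{k+1}=\x_k-\beta\y_k^s-\alpha\G_k ,
\]
and division by $1-\beta$ gives~\eqref{eq:z}. Since
$\x_{k+1}=(1-\beta)\z_{k+1}+\beta\y^s_{k+1}$ and $\eta-s\alpha=c\eta$,
\[
\e_{k+1}=\beta(\y^s_{k+1}-\z_{k+1})
=\beta\bigl(\e_k+(\eta-s\alpha)\G_k\bigr)
=\beta\e_k+(1-\beta)\rho\G_k .\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}
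\begin{proof}
We relate the three numbers
\[
A=\Eb\|\nabla f(\x_k)\|^2,\qquad
P=\Eb\langle\nabla f(\x_k),\nabla f(\z_k)\rangle,\qquad
S=\Eb\|\e_k\|^2 .
\]
Note that $\x_k$, $\z_k$ and $\e_k$ are determined by $\xi_0,\dots,\xi_{k-1}$.

\medskip\noindent{\bf 1. Descent.}
By~\eqref{eq:smooth}, \eqref{eq:z} and~\eqref{eq:var},
\[
\E_kf(\z_{k+1})\le f(\z_k)-\eta\langle\nabla f(\x_k),\nabla f(\z_k)\rangle
+\frac{L\eta^2}2\bigl(\|\nabla f(\x_k)\|^2+\sigma^2\bigr).
\]
Apply $\Eb$ and divide by $\eta$. The function values telescope and
$L\eta\le\frac12$, so
\begin{equation}\label{eq:descent}
P\le\frac{f(\x_0)-f_*}{\eta(t+1)}+\frac A4+\frac{L\eta\sigma^2}2 .
\end{equation}

\noindent{\bf 2. Shift.}
Since $\e_0=0$, we have $S\le\Eb\|\e_{k+1}\|^2$. By~\eqref{eq:e},
\eqref{eq:var} and the convexity of $\|\cdot\|^2$,
\[
S\le\Eb\|\beta\e_k+(1-\beta)\rho\nabla f(\x_k)\|^2+(1-\beta)^2\rho^2\sigma^2
\le\beta S+(1-\beta)\rho^2\bigl(A+(1-\beta)\sigma^2\bigr),
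\]
and therefore
\begin{equation}\label{eq:gap}
S\le\rho^2\bigl(A+(1-\beta)\sigma^2\bigr).
\end{equation}

\noindent{\bf 3. A square.}
Any two vectors satisfy
$\langle\va,\vb\rangle+\|\va-\vb\|^2-\frac34\|\va\|^2=\|\vb-\frac12\va\|^2\ge0$.
Take $\va=\nabla f(\x_k)$ and $\vb=\nabla f(\z_k)$, so that
$\|\va-\vb\|\le L\|\e_k\|$. Applying $\Eb$ gives
\begin{equation}\label{eq:square}
\tfrac34A\le P+L^2S .
\end{equation}

Substitute~\eqref{eq:descent} and~\eqref{eq:gap} into~\eqref{eq:square},
subtract $A/4$ and multiply by $2$. The result is~\eqref{eq:main}.
\end{proof}

\section{Proof of Theorem~\ref{thm:yan}}
\begin{proof}
Both step sizes satisfy $\alpha\le\frac{1-\beta}{2L}$. On the right
of~\eqref{eq:main}, use $A+(1-\beta)\sigma^2\le G^2+\sigma^2$ and the
definitions of $\eta$ and $\rho$:
\[
\min_{0\le k\le t}\E\|\nabla f(\x_k)\|^2\le A\le
\frac{2(f(\x_0)-f_*)(1-\beta)}{\alpha(t+1)}
+\alpha\,\frac{(2L\eta c^2)\,L\beta^2(G^2+\sigma^2)+L\sigma^2(1-\beta)^2}
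{(1-\beta)^3}.
\]
The factor $2L\eta c^2$ is at most $c^2$ in case (a), and at most
$c^2/(1+c^2)\le1$ in case (b). In both cases $1/\alpha$ equals the stated
maximum and $\alpha\le C/\sqrt{t+1}$.
\end{proof}

\section{Proof of Corollary~\ref{cor:free}}
\begin{proof}
The hypotheses give $|c|\le1$ and $L\eta\le(1-\beta)/2$. Hence
$(1-\beta)|\rho|\le\eta$ and $2L|\rho|\le1$. The last term of~\eqref{eq:main} is
then at most $A/2+L\eta\sigma^2$. Subtract $A/2$ and multiply by $2$.
\end{proof}

\end{document}
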